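# PARALLEL COUNTING AND SAMPLING METHODS FOR RANDOM FORESTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a graph with $n$ vertices and positive edge weights, a random forest is an acyclic set of edges drawn with probability proportional to the product of its weights. We give a randomised algorithm which, for every graph and all weights, estimates the normalising constant within a factor $\mathrm e^{\varepsilon}$ with probability at least $\frac34$. With unit-cost arithmetic, it takes parallel time $O(\log^2(n/\varepsilon))$ on $(n/\varepsilon)^{O(1)}$ processors. By a known reduction, a forest can then be sampled within total variation distance $\varepsilon$ in time $(\log(n/\varepsilon))^{O(1)}$ on $(n/\varepsilon)^{O(1)}$ processors. Thus approximate counting and approximate sampling are in the parallel class RNC for forests, as they are for spanning trees. The method combines a positive expansion in nested cycles with a divide-and-conquer particle scheme.

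*Keywords:* Approximate counting; arboreal gas; parallel algorithm; sequential Monte Carlo; trees and forests

2020 Mathematics Subject Classification: Primary 65C05; 68W10. Secondary 05C80; 68W20

## 1. Introduction

Let $G=(V,\mathcal E)$ be a graph with $n$ vertices and $m$ edges, and give each edge $e$ a weight $W_e>0$. By a forest we mean an acyclic set $F\subseteq\mathcal E$, viewed as a graph on all of $V$. The forest distribution is

$$\mathrm P(F)=\frac{W(F)}{Z},\qquad W(F)=\prod_{e\in F}W_e,\qquad Z=\sum_F W(F). \tag{1}$$

It arises as the posterior distribution of a forest-structured graphical model [15]. There $Z$ determines the marginal likelihood, and the quantities of interest include $\mathrm P(e\in F)$ and the expected number of components. In statistical physics, (1) is called the arboreal gas. It has a percolation phase transition on lattices of dimension at least 3 [8].

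Dai [15] studied how to simulate from (1), and concluded that forests are harder than spanning trees. One of his algorithms samples a spanning tree of $G$ with an extra vertex attached, and then applies a rejection step. He showed that its acceptance probability is exponentially small on square lattices. Computing $Z$ exactly is #P-hard [18], whereas the corresponding sum over spanning trees is a determinant.

For sequential algorithms, the gap has since largely been closed. Anari et al. gave a polynomial-time approximation scheme for $Z$ [5] and an approximate sampler running in nearly linear time [7]. The reduction of Göbel et al. [16] yields a perfect sampler with polynomial expected running time. These methods run a Markov chain for polynomially many consecutive steps.

For parallel algorithms, the gap has remained. Spanning trees can be counted [14] and approximately sampled [3] in polylogarithmic time on polynomially many processors. Randomised algorithms with these bounds are called RNC algorithms. There are RNC reductions from sampling to counting [2], [4], and from counting to sampling [17]. To our knowledge, no RNC algorithm was known for either problem for the forests of a general graph, even with unit weights.

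In this paper we give RNC algorithms for both problems, for all graphs and all positive weights. Theorem 1 estimates $Z$ within a factor $\mathrm e^\varepsilon$ in parallel time $O(\log^2(n/\varepsilon))$. Theorem 2 samples from (1) within total variation distance $\varepsilon$ in time $(\log(n/\varepsilon))^{O(1)}$. Both use $(n/\varepsilon)^{O(1)}$ processors and count arithmetic operations at unit cost. The sampler is approximate, not perfect.

We write $Z$ as a product of $n$ ratios, and expand each ratio as a positive sum over binary trees of nested cycles, which we call diagrams. Random diagrams are assembled from their parts in logarithmically many rounds. Two random parts need not fit together, and drawing polynomially many new parts for every attempt would lead to quasi-polynomial cost. We therefore reuse the parts. The main step is to prove that this reuse leaves the variance small. Very large weights are handled separately, by showing that capping them barely changes the acceptance probability of Dai's algorithm.

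Several ingredients come from earlier work. Lemma 1 is a form of the determinantal formula for unrooted forests of Caracciolo et al. [12], and related formulae are used in [9] and [21]. The positive expansion is an instance of the theory of heaps of pieces [23] (see also [22]), which for spanning trees describes Wilson's cycle popping [24]. Assembling self-avoiding objects from halves goes back to Alexandrowicz [1], and merging populations is the basis of divide-and-conquer sequential Monte Carlo [19]. Our splitting rule follows Brent [11], and our second-moment expansion is in the spirit of [13]. The new steps are the bounds in Propositions 2, 4, and 6, and the algorithm that they make possible.

Section 2 fixes the notation. The expansion is derived in Section 3, and the particle method in Section 4. Section 5 contains the complexity analysis and the two theorems, and Section 6 is a discussion. The longer proofs are in the appendices.

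## 2. Preliminaries

We take $V=\{1,\dots,n\}$ with $n\ge2$, and $0<\varepsilon\le\frac12$. We may assume that $G$ is simple, because $Z$ is unchanged when loops are deleted and parallel edges are merged by adding their weights. We set $W_{uv}=0$ if $\{u,v\}\notin\mathcal E$. Let

$$D_v=1+\sum_u W_{vu},\qquad \Delta=\max\{n,D_1,\dots,D_n\}.$$

For $S\subseteq V$, an *$S$-forest* is a forest in which no two vertices of $V\setminus S$ are connected. Let $Z(S)$ be the total weight of the $S$-forests, so that $Z(\varnothing)=1$ and $Z(V)=Z$. A vertex of an $S$-forest is *grounded* if its component meets $V\setminus S$. For $v\in S$, the $S$-forests in which $v$ is not grounded have total weight $Z(S\setminus\{v\})$. Hence

$$\rho(S,v):=\frac{D_v\,Z(S\setminus\{v\})}{Z(S)}$$

lies in $(0,\Delta]$. With $V_v=\{1,\dots,v\}$, we have

$$Z=\prod_{v=1}^n\frac{D_v}{\rho(V_v,v)}. \tag{2}$$

A *path* is a sequence $\gamma=(u_1,\dots,u_k)$ of $k\ge1$ distinct vertices. Its weight is $W(\gamma)=\prod_{j<k}W_{u_ju_{j+1}}$. If $\gamma$ lies in $S$ then, by deleting its edges, we see that

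$$W(\gamma)Z(S\setminus\gamma)=\text{the weight of the $S$-forests that contain $\gamma$ and leave it ungrounded}. \tag{3}$$

Running times refer to a parallel random-access machine with concurrent reads. Arithmetic operations, comparisons, rounding, and uniform random numbers have unit cost. In Theorem 2, exponentials, logarithms, and normal random numbers also have unit cost.

## 3. Expansion in nested cycles

### 3.1. A recursion for the ratios

For a path $\gamma=(u_1,\dots,u_k)$ with $k\ge2$, let $b(\gamma)=W_{u_ku_1}+\mathbf 1\{k=2\}$.

**Lemma 1.** *For $v\in S$,*

$$D_vZ(S\setminus\{v\})=Z(S)+\sum_\gamma W(\gamma)\,b(\gamma)\,Z(S\setminus\gamma),$$

*where the sum is over the paths in $S$ that start at $v$ and have at least two vertices.*

*Proof.* Consider the pairs $(u,F)$, where $u\ne v$ and $F$ is an $S$-forest in which $v$ is not grounded. Give such a pair the weight $W_{vu}W(F)$. The total weight is $(D_v-1)Z(S\setminus\{v\})$. There are three cases.

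*Case 1: $u$ is grounded.* Adding $\{v,u\}$ gives an $S$-forest in which $v$ is grounded. The inverse operation deletes the first edge on the path from $v$ to $V\setminus S$. These pairs therefore contribute $Z(S)-Z(S\setminus\{v\})$.

*Case 2: $u$ is connected to $v$.* Summing over the path $\gamma$ from $v$ to $u=u_k$ and using (3), we obtain $\sum_\gamma W(\gamma)W_{u_kv}Z(S\setminus\gamma)$.

*Case 3: $u$ is neither grounded nor connected to $v$.* These pairs contribute $\sum_{u\in S}W_{vu}Z(S\setminus\{v,u\})$.

Adding the three contributions proves the lemma. ∎

Write $S_j=S\setminus\{u_1,\dots,u_{j-1}\}$. Dividing by $Z(S)$ and telescoping gives

$$\rho(S,v)=1+\sum_\gamma\frac{W(\gamma)b(\gamma)}{D_{u_1}\cdots D_{u_k}}\prod_{j=1}^k\rho(S_j,u_j). \tag{4}$$

### 3.2. Diagrams

We now describe the terms obtained by iterating (4). An *arrow* has a tail $u\in V$, a head $u'\in V\setminus\{u\}$, and one of two types. An *ordinary* arrow has weight $W_{uu'}/D_u$, and a *special* arrow has weight $1/D_u$.

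We use rooted binary trees in which every node has a left slot and a right slot, each holding at most one child. The words *node* and *link* always refer to these trees, and not to $G$.

**Definition 1.** A *diagram* is a finite, nonempty binary tree whose nodes are labelled by arrows, such that the following hold for every node $x$.

- (D1) If $x$ has a right child then $x$ is ordinary, and its head is the tail of that child.
- (D2) If $x$ has a left child then that child has the same tail as $x$.
- (D3) No node in the right subtree of $x$ has the same tail as $x$.

We write $|X|$ for the number of nodes of a diagram $X$, and $a(X)$ for the product of the weights of its arrows. Every connected set of nodes of a diagram is again a diagram.

A *chain* is a maximal sequence of nodes $x_1,\dots,x_k$ in which each node after the first is the right child of its predecessor. By (D3), their tails form a path $(u_1,\dots,u_k)$. The chain is *closed* if the head of $x_k$ is $u_1$ and, in addition, $x_k$ is ordinary or $k=2$. Otherwise it is *open*. A diagram is closed if all its chains are closed.

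The chain that contains the root is the *root chain*. Definition 1 gives the following decomposition.

> (∗) A diagram consists of its root chain $x_1,\dots,x_k$ and an optional left subtree at each $x_j$. This subtree can be any diagram whose root has tail $u_j$ and whose tails all avoid $u_1,\dots,u_{j-1}$.

Let $\mathcal C(S,v)$ be the set of closed diagrams whose tails all lie in $S$ and whose root has tail $v$.

**Proposition 1.** *For $v\in S\subseteq V$,*

$$\rho(S,v)=1+\sum_{X\in\mathcal C(S,v)}a(X)\qquad\text{and}\qquad\sum_{X\in\mathcal C(S,v)}|X|\,a(X)\le n\Delta^2.$$

*Proof.* We prove the identity by induction on $|S|$. Let $\lambda$ be the total weight of the members of $\mathcal C(S,v)$ whose root has no left child. The closed chains with tails $\gamma$ have total weight $W(\gamma)b(\gamma)/(D_{u_1}\cdots D_{u_k})$. Since $|S_j|<|S|$ for $j\ge2$, the induction hypothesis and (∗) give

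$$\lambda=\sum_\gamma\frac{W(\gamma)b(\gamma)}{D_{u_1}\cdots D_{u_k}}\prod_{j=2}^k\rho(S_j,u_j).$$

The sum is empty when $|S|=1$. Equation (4) now reads $\rho(S,v)=1+\lambda\rho(S,v)$. As $\rho(S,v)$ is positive and finite, we have $\lambda<1$ and $\rho(S,v)=\sum_{\ell\ge0}\lambda^\ell$. The members of $\mathcal C(S,v)$ correspond bijectively to nonempty sequences of the diagrams counted by $\lambda$, each hung in the left slot of the root of the preceding one. This proves the identity.

For the inequality, fix $z\in(0,1)$. Add a vertex $0$, lying outside $S$, and join it to each $u\in V$ with weight $\eta_u=D_u(1/z-1)$. We mark quantities in the new graph with an asterisk. The set $\mathcal C(S,v)$ is unchanged, because every head in a closed diagram is also a tail. Since $D_u^*=D_u/z$, we have $a^*(X)=z^{|X|}a(X)$.

Deleting the edges at $0$ from an $S$-forest leaves an $S$-forest of $G$, so $Z^*(S)\le Z(S)\exp(\sum_u\eta_u)$. Also, $Z^*(S\setminus\{v\})\ge Z(S\setminus\{v\})$. Therefore $\rho^*(S,v)\ge\rho(S,v)(1-\sum_u\eta_u)$. Applying the identity in both graphs, we obtain

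$$\sum_{X\in\mathcal C(S,v)}(1-z^{|X|})\,a(X)=\rho(S,v)-\rho^*(S,v)\le n\Delta^2\,\frac{1-z}{z}.$$

Divide by $1-z$, let $z\uparrow1$, and use monotone convergence. ∎

### 3.3. Diagrams with open chains

Cutting a closed diagram into parts creates open chains, so their weight must also be controlled. The *defect* $d(X)$ is the number of open chains of $X$ other than the root chain. From now on, $T\ge2$ is an integer and

$$B=6\Delta^3T.$$

**Proposition 2.** *Summing over all diagrams with at most $T$ nodes, we have*

$$1+\sum_X a(X)B^{-d(X)}\le B.$$

*Proof.* See Appendix A. ∎

The reason is that a chain, together with all the closed diagrams that can hang from it, has weight equal, up to a polynomial factor, to the probability that a random forest contains the corresponding path. A forest contains at most $n^2$ paths. This argument needs no decay of correlations, so a phase transition causes no difficulty.

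## 4. A divide-and-conquer particle method

### 4.1. Splitting a diagram

**Definition 2.** A *fragment* is a diagram with at most $T$ nodes in which at most three empty slots are marked as *holes*. We require that every open chain, other than the root chain, ends in a hole; that is, the right slot of its last node is a hole.

A closed diagram with at most $T$ nodes is regarded as a fragment without holes. Every fragment has defect at most 3, and a given diagram has at most $(T+2)^3\le B^3$ possible sets of holes. By Proposition 2,

$$\sum_{X\text{ a fragment}}a(X)\le B^7. \tag{5}$$

A fragment $X$ with $t\ge2$ nodes is split by cutting the link above a node $x$, which is chosen as follows.

- (i) If $X$ has three holes then $x$ is the deepest node whose subtree contains at least two of them.
- (ii) Otherwise, start at the root and move repeatedly to the child with the larger subtree, taking the left child in a tie. Let $x$ be the first node reached whose subtree has at most $(2t+1)/3$ nodes.

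Let $X^1$ be the subtree at $x$, with its holes. Let $X^0$ be the remainder, with its holes and a new hole in the slot vacated by $x$. Then $a(X)=a(X^0)a(X^1)$. Repeating the operation defines $X^\alpha$ for binary words $\alpha$, until single nodes are reached. The *height* of $X$ is the greatest length of a word $\alpha$ for which $X^\alpha$ is defined.

**Proposition 3.** *The node $x$ is well defined and is not the root, and $X^0$ and $X^1$ are fragments. Every fragment has height at most $H:=2\lceil\log_{3/2}T\rceil$, and $2^H\le B^4$.*

*Proof.* In case (i), the nodes whose subtrees contain at least two holes lie on one line of descent from the root. If the subtree of a node contains all three holes then the subtree of one of its children contains at least two. So $x$ is not the root, and $X^0$ and $X^1$ have two holes each.

In case (ii), $x$ is not the root because $t>(2t+1)/3$. The subtree of its parent has more than $(2t+1)/3$ nodes, so $X^1$ has more than $(t-1)/3$ nodes. Each part therefore has at most $(2t+1)/3$ nodes, that is, at most $\frac23(t-1)$ links. Each has at most three holes.

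Cutting a left link changes no chain. Cutting a right link divides one chain into an upper piece, which ends in the new hole, and a lower piece, which is the root chain of $X^1$. Hence both parts are fragments.

Rule (i) is never used twice in succession, and after $\lceil\log_{3/2}T\rceil$ uses of rule (ii) no link remains. This bounds the height. Finally, $2^H\le4T^4\le B^4$. ∎

### 4.2. Merging populations

Let $N$ be a positive integer. The following algorithm returns a random nonnegative function $M$ on fragments, stored as the list of its nonzero values.

**Algorithm 1.** (A population of fragments.)

```
Population(h)
# Output: a function M on fragments, equal to 0 where not assigned.
Set M(X) = a(X) for every fragment X with one node                    01
If h ≥ 1                                                              02
    Run Population(h-1) twice, independently and in parallel,
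    obtaining M0 and M1                                               03
    For all Y with M0(Y) > 0, all Y' with M1(Y') > 0,
    and all holes s of Y, in parallel                                 04
        Form X by hanging Y' in s, keeping all the other holes        05
        If X is a fragment and its splitting rule cuts the new link   06
            Draw a new U ~ Unif[0,1)                                  07
            M(X) = floor(N M0(Y) M1(Y') + U) / N                      08
```

Each fragment $X$ reaches line 08 at most once, with $Y=X^0$ and $Y'=X^1$. Given $M_0$ and $M_1$, the values $M(X)$ with $|X|\ge2$ are independent. Writing $y=M_0(X^0)M_1(X^1)$, we have

$$\mathrm E(M(X)\mid M_0,M_1)=y,\qquad\operatorname{var}(M(X)\mid M_0,M_1)\le y/N. \tag{6}$$

By induction, $\mathrm E\,M(X)=a(X)$ if $X$ has height at most $h$, and $M(X)=0$ otherwise.

The rounding keeps the lists short. There are at most $8n^2$ fragments with one node, and every other nonzero value is at least $1/N$. By (5), the expected length of each list is at most

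$$8n^2+NB^7\le2NB^7. \tag{7}$$

The next proposition shows that a polynomial value of $N$ is enough.

**Proposition 4.** *Let $N\ge B^{10}$, and let $M$ be the output of Algorithm 1 with $h=H$. For every set $\mathcal A$ of closed diagrams with at most $T$ nodes, the sum $\sum_{X\in\mathcal A}M(X)$ has mean $a(\mathcal A):=\sum_{X\in\mathcal A}a(X)$ and variance at most $2a(\mathcal A)B^{10}/N$.*

*Proof.* See Appendix B. ∎

The values of $M$ on two diagrams are correlated only when the diagrams use the same fragment from the same recursive call. Each such coincidence carries a factor $1/N$. Since fragments have at most three holes, removing $k$ shared fragments leaves only $O(k)$ parts, and Proposition 2 bounds the total weight of these by $B^{O(k)}$. In particular, no polynomial factor is lost at each level of the recursion.

## 5. Complexity analysis

### 5.1. Graphs with moderate weights

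**Algorithm 2.** (Estimating $Z$ for moderate weights.)

```
Estimate(W, ε)
T = ceil(2 n^2 Δ^2 / ε),  B = 6 Δ^3 T,
N = ceil(64 n^3 Δ B^10 / ε^2),  Q = 32 N B^11                         01
M = Population(H); if any list has more than Q entries,
stop and output 1                                                     02
For v = 1, ..., n, in parallel                                        03
    r_v = 1 + (sum of M(X) over X in C(V_v, v) with |X| ≤ T)          04
Output the product of D_v / r_v over v = 1, ..., n                    05
```

**Proposition 5.** *With probability at least $\frac34$, the output $\hat Z$ of Algorithm 2 satisfies $|\log(\hat Z/Z)|\le\varepsilon$. The algorithm takes time $O(\log^2(\Delta/\varepsilon))$ on $(\Delta/\varepsilon)^{O(1)}$ processors.*

*Proof.* First ignore the limit on the lists, and put $\tau=\varepsilon/(2n)$. By Proposition 1, the members of $\mathcal C(V_v,v)$ with more than $T$ nodes have total weight at most $n\Delta^2/T\le\tau$. Proposition 4 then gives

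$$|\mathrm E\,r_v-\rho(V_v,v)|\le\tau,\qquad\operatorname{var}(r_v)\le\frac{2\Delta B^{10}}{N}\le\frac{\tau^2}{8n}.$$

By Chebyshev's inequality, with probability at least $\frac78$ we have $|r_v-\rho(V_v,v)|\le\varepsilon/n$ for all $v$. Both numbers are at least 1, so their logarithms also differ by at most $\varepsilon/n$. By (2), this gives the stated accuracy.

There are fewer than $2^{H+1}\le2B^4$ recursive calls. By (7), the expected total length of their lists is at most $4NB^{11}=Q/8$. The limit is therefore exceeded with probability at most $\frac18$.

Each call examines at most $3Q^2$ triples $(Y,Y',s)$. The test in line 06 of Algorithm 1 needs the ancestor relation, subtree sizes, and chains of a binary tree with at most $2T$ nodes. Pointer jumping and parallel summation perform the test in time $O(\log T)$ on $T^{O(1)}$ processors. Prefix sums remove the zero entries in time $O(\log Q)$. Each of the $H+1$ levels thus takes time $O(\log(\Delta/\varepsilon))$, as do lines 03 to 05 of Algorithm 2. ∎

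### 5.2. Graphs with arbitrary weights

Algorithm 2 is not sufficient when some weights are exponentially large, as Bayes factors can be. For this case we return to the rejection sampler of [15].

Let $\tilde G$ be obtained by joining a new vertex to every vertex of $G$ with weight 1. Let $c(F)$ be the product of the sizes of the components of $F$. Removing the new vertex from a weighted random spanning tree of $\tilde G$ gives a forest with distribution [15, Proposition 6]

$$\tilde{\mathrm P}(F)=\frac{c(F)W(F)}{\tilde Z_W},\qquad\tilde Z_W=\sum_Fc(F)W(F)=\det(I+L_W).$$

Here $L_W$ is the weighted Laplacian of $G$, and the last equality is the matrix tree theorem. Writing $Z_W$ for $Z$, the acceptance probability of Dai's sampler is

$$q(W)=Z_W/\tilde Z_W.$$

**Proposition 6.** *For $K\ge1$, let $W^K_e=\min\{W_e,K\}$. Then*

$$|\log q(W)-\log q(W^K)|\le n^5/\sqrt K.$$

*Proof.* See Appendix C. ∎

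The effect of the large weights on $Z$ is therefore captured by a ratio of determinants.

**Algorithm 3.** (Estimating $Z$ for arbitrary weights.)

```
K = 4 n^10 / ε^2                                                      01
z = Estimate(W^K, ε/2)                                                02
Output z det(I + L_W) / det(I + L_{W^K})                              03
```

**Theorem 1.** *For every graph on $n$ vertices, all positive weights, and $0<\varepsilon\le\frac12$, the output $\hat Z$ of Algorithm 3 satisfies*

$$\mathrm P(\mathrm e^{-\varepsilon}Z\le\hat Z\le\mathrm e^{\varepsilon}Z)\ge\tfrac34.$$

*In the model of Section 2, the algorithm takes time $O(\log^2(n/\varepsilon))$ on $(n/\varepsilon)^{O(1)}$ processors.*

*Proof.* We have

$$\frac{\hat Z}{Z_W}=\frac{z}{Z_{W^K}}\cdot\frac{q(W^K)}{q(W)}.$$

By Proposition 5, the logarithm of the first factor is at most $\varepsilon/2$ in absolute value with probability at least $\frac34$. By Proposition 6, the same bound always holds for the second. For the weights $W^K$ we have $\Delta\le nK$, so line 02 meets the stated bounds. The determinants take time $O(\log^2n)$ on $n^{O(1)}$ processors [14]. ∎

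Taking the median of $O(\log(1/\delta))$ parallel runs reduces the failure probability to $\delta$.

For rational weights and rational $\varepsilon$, Algorithm 3 handles only rationals of polynomial length, apart from the variables $U$. These can be truncated to $O(\log(n/\varepsilon))$ bits while changing the output with probability less than $0.01$. Thus Algorithm 3 is also an RNC algorithm in the usual bit model.

**Corollary 1.** *The following can be estimated within a factor $\mathrm e^\varepsilon$, with probability at least $\frac34$, by RNC algorithms:*

- *(a) all the edge inclusion probabilities, and the expected number of components, under (1);*
- *(b) the Tutte polynomial of any graph at any point $(x,1)$ with $x>1$;*
- *(c) the probability that a connected plane graph stays connected when each edge $e$ is kept independently with probability $p_e\in(0,1)$.*

*Proof.* For (a), $\mathrm P(e\in F)$ is $W_e$ times the ratio of the normalising constants of the contracted graph $G/e$ and of $G$. The expected number of components is $n-\sum_e\mathrm P(e\in F)\ge1$, so accuracy of order $\varepsilon/n$ in Theorem 1 is sufficient.

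For (b), the value is $(x-1)^{r}Z$, where all weights equal $1/(x-1)$ and $r$ is the largest number of edges in a forest.

For (c), the graph stays connected exactly when the removed edges form a forest of the dual graph. The probability is therefore $Z\prod_ep_e$, where $Z$ is computed in the dual with weights $(1-p_e)/p_e$. ∎

### 5.3. Sampling a forest

We use two published results. For a distribution $\mu$ on $\{-1,1\}^m$ and $\theta\in\mathbb R^m$, let $\mu_\theta(\sigma)\propto\mathrm e^{\langle\theta,\sigma\rangle}\mu(\sigma)$.

**Lemma 2.** (From [2, Theorem 4].) *Suppose that, for a constant $C$, the covariance matrix of $\mu_\theta$ is at most $CI$ for every $\theta$. Suppose that an oracle returns $\log\sum_\sigma\mathrm e^{\langle\theta,\sigma\rangle}\mu(\sigma)$ with additive error $O(\varepsilon/\sqrt m)$, also when some coordinates of $\sigma$ are fixed. Then a sample within total variation distance $\varepsilon$ of $\mu$ can be drawn in time $(\log(m/\varepsilon))^{O(1)}$ on $(m/\varepsilon)^{O(1)}$ processors.*

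**Lemma 3.** (From [6] and [10].) *The function $W\mapsto\log Z_W$ is concave on $(0,\infty)^{\mathcal E}$.*

**Theorem 2.** *For every graph on $n$ vertices, all positive weights, and $0<\varepsilon\le\frac12$, a forest can be sampled within total variation distance $\varepsilon$ of (1). In the model of Section 2, this takes time $(\log(n/\varepsilon))^{O(1)}$ on $(n/\varepsilon)^{O(1)}$ processors.*

*Proof.* Let $\mu$ be the law of the vector $\sigma_e=2\cdot\mathbf 1\{e\in F\}-1$. Then $\mu_\theta$ corresponds to the forest distribution with weights $W_e\mathrm e^{2\theta_e}$. For any weights,

$$W_eW_f\frac{\partial^2\log Z_W}{\partial W_e\,\partial W_f}=\operatorname{cov}(\mathbf 1\{e\in F\},\mathbf 1\{f\in F\})-\mathbf 1\{e=f\}\,\mathrm P(e\in F).$$

By Lemma 3 this matrix is negative semidefinite. The covariance condition of Lemma 2 therefore holds with $C=4$.

Next,

$$\log\sum_\sigma\mathrm e^{\langle\theta,\sigma\rangle}\mu(\sigma)=\log Z_{W\mathrm e^{2\theta}}-\log Z_W-\sum_e\theta_e.$$

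Fixing a coordinate at $-1$ deletes an edge. Fixing a set of coordinates at $1$ contracts those edges and contributes their weights as a factor, or gives the sum 0 if they contain a cycle. These operations take polylogarithmic parallel time. It thus suffices to estimate $\log Z$ for weighted graphs on at most $n$ vertices, with error $2\varepsilon'$, where $\varepsilon'$ is a small constant multiple of $\varepsilon/n$.

To apply Lemma 2 as stated, we make the oracle accurate on all inputs at once. Use Algorithm 3 with accuracy $\varepsilon'$. Its only random step is line 02, which sees weights in $[0,K]$. In that line, first round the weights down to multiples of $\varepsilon'/n^2$, deleting edges of weight 0. This changes $\log Z$ by at most $\varepsilon'$, because $\partial\log Z/\partial W_e$ is the probability that the ends of $e$ are not connected.

Line 02 now has only $\exp(O(n^2\log(n/\varepsilon)))$ possible inputs. Replace it by the median of $O(n^2\log(n/\varepsilon))$ parallel runs, whose random numbers are drawn once in advance. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon/2$ the resulting oracle is accurate on every input.

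On that event, apply Lemma 2 with $\varepsilon/2$ in place of $\varepsilon$. If the output is not a forest, return the empty forest; this cannot increase the distance from (1). By Theorem 1, each oracle call takes polylogarithmic time on polynomially many processors. ∎

## 6. Discussion

Exact counting separates forests from spanning trees. Theorems 1 and 2 show that approximate counting and approximate sampling do not, even when only polylogarithmic parallel time is allowed. The posterior summaries that motivated [15] can be estimated within the same bounds.

The results have two limitations. First, the polynomial bound on the number of processors has a very large exponent, which we have not tried to reduce. The algorithms settle a question of complexity, and we do not propose them for practical use. Second, the sampler is approximate, and its number of processors grows polynomially in $1/\varepsilon$. We have not proved that a perfect sample can be drawn in polylogarithmic expected time.

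The analysis in Section 4 uses little about forests. It needs connected parts of diagrams to be diagrams, and each cut to cost only a polynomial factor in total weight. Other positive expansions with these properties may be open to the same method.

## Appendix A. Proof of Proposition 2

Let $\Lambda$ be the total weight of all diagrams with defect 0, of any size. Fix the tails $\gamma=(u_1,\dots,u_k)$ of the root chain. The first $k-1$ arrows are then determined. The last can be any arrow with tail $u_k$, and these arrows have total weight

$$\frac{(D_{u_k}-1)+(n-1)}{D_{u_k}}\le\frac{2\Delta}{D_{u_k}}.$$

The left subtrees along the root chain are closed. By (∗) and Proposition 1, summing over them gives the factor

$$\prod_{j=1}^k\rho(V\setminus\{u_1,\dots,u_{j-1}\},u_j)=D_{u_1}\cdots D_{u_k}\,\frac{Z(V\setminus\gamma)}{Z}.$$

Using (3) with $S=V$, we obtain

$$\Lambda\le2\Delta\sum_\gamma\frac{W(\gamma)Z(V\setminus\gamma)}{Z}=2\Delta\sum_\gamma\mathrm P(F\text{ contains }\gamma)\le2\Delta n^2\le2\Delta^3,$$

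because a forest contains at most one path for each ordered pair of ends.

Now let $X$ have at most $T$ nodes and defect $j$. Each of its $j$ open chains other than the root chain begins at a left child. Cutting the links above these $j$ nodes changes no chain, and leaves $j+1$ diagrams of defect 0. List them in the depth-first order of their roots. Each one after the first hangs in the left slot of a node of an earlier one, so at most $T^j$ diagrams $X$ give the same list. The diagrams with at most $T$ nodes and defect $j$ therefore have total weight at most $\Lambda^{j+1}T^j$.

Since $\Lambda T/B\le\frac13$, it follows that

$$1+\sum_Xa(X)B^{-d(X)}\le1+2\Delta^3\sum_{j\ge0}3^{-j}=1+3\Delta^3\le B.\qquad∎$$

## Appendix B. Proof of Proposition 4

The mean is given by (6) and Proposition 3. Fragments of weight 0 have $M(X)=0$ and are omitted throughout.

A set of binary words is *prefix-free* if none of its members is a prefix of another. Let $\mathcal P_h$ be the family of prefix-free sets of words of length less than $h$, including the empty set.

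*Step 1: pairs of fragments.* We claim that, if $M$ is the output of Population($h$) and the fragments $X$ and $Y$ have height at most $h$, then

$$\mathrm E(M(X)M(Y))\le a(X)a(Y)\sum_{A\in\mathcal P_h}\ \prod_{\alpha\in A}\frac{\mathbf 1\{X^\alpha=Y^\alpha\}}{N\,a(X^\alpha)}. \tag{8}$$

A factor is taken to be 0 if $X^\alpha$ or $Y^\alpha$ is undefined.

If $X$ or $Y$ has one node then its value is deterministic. The left-hand side is then $a(X)a(Y)$, which is the term $A=\varnothing$. This covers the case $h=0$. Otherwise, by (6) and the independence of $M_0$ and $M_1$,

$$\mathrm E(M(X)M(Y))\le\mathrm E(M_0(X^0)M_0(Y^0))\;\mathrm E(M_1(X^1)M_1(Y^1))+\mathbf 1\{X=Y\}\frac{a(X)}N.$$

The last term is the term of (8) in which $A$ consists of the empty word. Every other $A\in\mathcal P_h$ can be written uniquely as $0A_0\cup1A_1$ with $A_0,A_1\in\mathcal P_{h-1}$. Applying the induction hypothesis to the two expectations and multiplying out proves (8).

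Now take $h=H$ and sum (8) over $X,Y\in\mathcal A$. The terms with $A=\varnothing$ add up to $a(\mathcal A)^2$. Hence

$$\operatorname{var}\Big(\sum_{X\in\mathcal A}M(X)\Big)\le\sum_{\varnothing\ne A\in\mathcal P_H}N^{-|A|}\sum_{X\in\mathcal A}a(X)\,J_A(X), \tag{9}$$

where

$$J_A(X)=\sum_{\substack{Y\in\mathcal A\\ Y^\alpha=X^\alpha\ \text{for all }\alpha\in A}}\frac{a(Y)}{\prod_{\alpha\in A}a(X^\alpha)},$$

and $J_A(X)=0$ if some $X^\alpha$ is undefined.

*Step 2: completions of the shared fragments.* Fix $X$ and $A$, with $|A|=k\ge1$. We show that

$$J_A(X)\le B^{6k}. \tag{10}$$

Let $Y$ occur in the sum. As $A$ is prefix-free, the fragments $Y^\alpha$, $\alpha\in A$, occupy disjoint connected sets of nodes of $Y$. The holes of $Y^\alpha$ are exactly those of its slots that hold a node of $Y$ outside $Y^\alpha$. Delete the nodes of these $k$ fragments, and call the remaining connected components *remnants*. Each remnant is a diagram with at most $T$ nodes. The term of $Y$ in $J_A(X)$ is the product of the weights of its remnants. We need three facts.

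1. *There are at most $3k+1$ possible positions for a remnant.* Each remnant either contains the root of $Y$ or hangs in a hole of some $Y^\alpha=X^\alpha$. These positions depend only on $X$ and $A$. We record the remnants as a list indexed by the positions, with an empty entry wherever there is no remnant.

2. *The defects of the remnants add up to at most $k$.* A chain of a remnant, other than its root chain, begins at a left child. It is therefore an initial segment of a chain of $Y$. Since $Y$ is closed, the segment can be open only if the right child of its last node was deleted. That child is the root of some $Y^\alpha$, and each $\alpha$ accounts for at most one segment.

3. *At most $(2T+1)^k$ diagrams $Y$ give the same list.* Given the list and the fragments $X^\alpha$, we recover $Y$ by specifying, for each $\alpha$, the slot in which $X^\alpha$ hangs, or that it contains the root. The pieces have at most $2T$ slots in total.

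By fact 2, the product of the weights $a(R)$ of the remnants is at most $B^k\prod_Ra(R)B^{-d(R)}$. We now sum freely over each entry of the list. By facts 1 and 3 and Proposition 2,

$$J_A(X)\le(2T+1)^kB^k\Big(1+\sum_{|R|\le T}a(R)B^{-d(R)}\Big)^{3k+1}\le B^{5k+1}\le B^{6k}.$$

This proves (10).

*Step 3: summation.* There are fewer than $2^H\le B^4$ words of length less than $H$. Substituting (10) into (9), and summing over all nonempty sets of such words, bounds the variance by

$$a(\mathcal A)\Big[\Big(1+\frac{B^6}N\Big)^{B^4}-1\Big]\le a(\mathcal A)\big(\mathrm e^{B^{10}/N}-1\big)\le\frac{2a(\mathcal A)B^{10}}N.$$

The last inequality uses $N\ge B^{10}$. ∎

## Appendix C. Proof of Proposition 6

We first show that, for any weights, an edge $e$ of weight $\lambda\ge1$ satisfies

$$|\mathrm P(e\in F)-\tilde{\mathrm P}(e\in F)|\le n^3/\sqrt\lambda. \tag{11}$$

Call an edge *heavy* if its weight is at least $\sqrt\lambda$. Let $\Omega$ be the event that the two ends of every heavy edge are connected in $F$.

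Adding an edge $f$ to a forest in which its ends are not connected is an injective operation. It multiplies $W(F)$ by $W_f$. If the two components have sizes $s$ and $s'$, it multiplies $c(F)$ by $(s+s')/(ss')\ge1/n$. Under both $\mathrm P$ and $\tilde{\mathrm P}$, the ends of $f$ are therefore disconnected with probability at most $n/W_f$. So $\Omega$ fails with probability at most $mn/\sqrt\lambda$ under either law.

Condition on the partition of $V$ into the components of $F$. Both $c(F)$ and $\Omega$ depend only on this partition. Under either law, each component is then a weighted random spanning tree of the subgraph induced by its vertex set. Suppose that $\Omega$ holds, and let $C$ be the part containing the ends of $e$. By Kirchhoff's formula [20, Chapter 4], the conditional probability that $e\in F$ is $\lambda/\kappa_C$. Here $\kappa_C$ is the effective conductance between the ends of $e$ in the subgraph induced by $C$, with the weights as conductances.

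Let $\kappa\ge\lambda$ be the effective conductance between the ends of $e$ in the graph of heavy edges. On $\Omega$, the part $C$ contains the whole component of $e$ in that graph, so $\kappa_C\ge\kappa$ by Rayleigh's monotonicity principle. For an upper bound, take the minimising potential for $\kappa$, which has values in $[0,1]$, and extend it by 0 outside that component. Each edge that is not heavy adds at most $\sqrt\lambda$ to its energy. Dirichlet's principle [20, Chapter 2] gives $\kappa_C\le\kappa+m\sqrt\lambda$. Hence

$$0\le\frac\lambda\kappa-\frac\lambda{\kappa_C}\le\frac{\lambda\,m\sqrt\lambda}{\kappa^2}\le\frac m{\sqrt\lambda}.$$

The number $\lambda/\kappa\in[0,1]$ does not depend on the partition. Each of the two probabilities in (11) is therefore within $m(n+1)/\sqrt\lambda$ of it. Since $2m(n+1)\le n^3$, this proves (11).

Now consider the capped weights $W^\lambda$ for $\lambda\ge K$. The function $\lambda\mapsto\log q(W^\lambda)$ is continuous, and it equals $\log q(W)$ for large $\lambda$. Except at finitely many points,

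$$\frac{\mathrm d}{\mathrm d\lambda}\log q(W^\lambda)=\frac1\lambda\sum_{e:\,W_e>\lambda}\big(\mathrm P(e\in F)-\tilde{\mathrm P}(e\in F)\big),$$

where the probabilities are computed with the weights $W^\lambda$. Every edge in this sum has capped weight $\lambda$. By (11), the derivative is at most $mn^3\lambda^{-3/2}\le\frac12n^5\lambda^{-3/2}$ in absolute value. Integrating from $K$ to $\infty$ gives the bound $n^5/\sqrt K$. ∎
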